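\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{$\epsilon$-rank Across Layers: An Entropy Law and Monotonicity up to Constants in the Training of Deep tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How the number of effective features varies from layer to layer during training is a basic question about deep neural networks. Yang, Zhao and Zhu observed numerically that the $\epsilon$-rank of a hidden layer exceeds that of the layers before it. We prove this ordering, in non-strict form and up to a constant factor in the tolerance, for tanh networks of fixed depth and finite width $n$ with Gaussian initialization and quadratic loss. With probability at least $1-e^{-n}$, each of the first $(1-\delta)n$ Gram eigenvalues of a layer is at least a constant multiple of the corresponding eigenvalue of every earlier layer, up to an error $e^{-2n}$. The constant does not depend on the width, the input dimension $d\le n$ or the data. In the feature-learning (maximal update) scaling, this holds on every bounded time interval, for gradient flow and for small-step stochastic gradient descent. In the Xavier scaling, it holds along gradient flow for times of order $n$, as long as the weights satisfy a boundedness condition. The proof rests on an entropy law with a sharp exponent: erasing a feature costs entropy in proportion to $n$, and training produces only $O(n)$ entropy although it moves order $n^2$ parameters. In these regimes, the terminal Gram spectrum controls the width to which every layer can be pruned. In the feature-learning scaling, we also exclude rank collapse on finite data sets for gradient flow with bounded integrated residual, and we determine the order of the leading Gram eigenvalues of every layer after first-layer pre-training.
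\end{abstract}

\section{Introduction}

A deep neural network builds its own basis functions. Each hidden layer supplies a family of neuron functions, and training reshapes all these families at once. The number of numerically independent functions in a layer determines how much that layer can represent and how well conditioned the optimization is. It is therefore important to know whether features present in an early layer are still present in the later ones.

Yang, Zhao and Zhu \cite{YZZ} measure this number by the \textbf{$\epsilon$-rank}, the number of Gram eigenvalues above a tolerance $\epsilon$. They found that the $\epsilon$-rank of the terminal hidden layer rises in steps as the loss falls. They also found that, throughout training, later layers have higher $\epsilon$-rank than earlier ones. This second observation is the basis of their pre-training strategy, developed further in \cite{TYZZ}, which modifies the first layer in order to raise the rank of the last. It also matters for their lower bound on the loss. That bound compares the network with one whose \emph{last} layer is narrow, and a single terminal neuron already gives universal approximation when the layers before it are wide. The layerwise ordering is supported in \cite{YZZ,TYZZ} by experiments only.

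Several approaches address the Gram spectrum of hidden layers. At random initialization, its conditioning is studied in \cite{NMM,JDB,BRS}. In the neural tangent kernel regime \cite{JGH,Du}, such estimates persist because the features hardly move. In the maximal update scaling \cite{YH}, the features move by order one and this argument is unavailable. The closest result there is due to Chen, Yang, Zhao and Gu \cite{CYZG}: in the infinite-width limit, the features of a finite, nondegenerate data set remain linearly independent after any finite number of gradient steps. That statement is qualitative, and it does not compare the spectra of different layers. Related diversity properties of mean-field limits appear in \cite{NP}. In the opposite direction, trained networks can lose rank with depth \cite{Feng,PHD}, and weight decay provably causes this in certain settings \cite{JSWM}. A proof of the ordering must therefore use both the initialization and the training rule.

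We consider the multilayer perceptron
\begin{equation}\label{eq:net}
\left\{
\begin{aligned}
z_1&=\zeta(x)+W_0x+b_0,\\
z_{l+1}&=W_ly_l+b_l, && l=1,\dots,L-1,\\
y_l&=\sigma(z_l), && l=1,\dots,L,\\
u&=\beta\cdot y_L,
\end{aligned}\right.
\qquad \sigma(t)=\frac{\tanh(\alpha t)}{\alpha},\quad 1\le\alpha\le\sqrt n,
\end{equation}
with $y_l\in\R^n$. The entries of $\theta=(W_0,b_0,\dots,W_{L-1},b_{L-1},\beta)$ are initially independent $N(0,1/n)$ variables, and all of them are trained. The fixed function $\zeta$ is zero unless the first layer is pre-trained. The choice $\alpha=1$ gives the network of \cite{YZZ} with Gaussian Xavier initialization. The choice $\alpha=\sqrt n$ gives the maximal update scaling after a change of units. Let $M_l$ be the Gram matrix of layer $l$. Our key finding, stated precisely in Theorem \ref{thm:main}, is the following.

\medskip
\textit{\textbf{Layerwise monotonicity up to constants}: As long as training has produced $O(n)$ entropy and the weights are bounded, with high probability the $c\epsilon$-rank of each hidden layer is at least the $\epsilon$-rank of each earlier layer. This holds simultaneously for all $\epsilon\ge e^{-n}$ and for ranks up to $(1-\delta)n$, with $c>0$ independent of the width and the data.}
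\medskip

The main contributions are as follows.
\begin{itemize}
\item[1.] \textbf{An entropy law for features}

Let training be any injective $C^1$ map of the parameters with nonvanishing Jacobian, and let $S$ be the entropy it produces. With high probability, for bounded features and $k\le(1-\delta)n$,
\[
\lambda_k(M_{l+1})\ge c\,\exp\Big(-\frac{(2+\delta)\max(S,0)}{n-k}\Big)\lambda_k(M_l).
\]
The number $2$ cannot be lowered (Theorem \ref{thm:law} and Example \ref{ex:sharp}).

\item[2.] \textbf{Monotonicity along training at finite width}

For the quadratic loss we show that $S=O(n)$. When $\alpha=\sqrt n$, this holds on every bounded time interval with no assumption on the trajectory, for gradient flow and for stochastic gradient descent (SGD) with steps below a constant times $n^{-1/2}$. When $\alpha=1$, it holds along gradient flow up to times of order $n$, provided that the operator norms and the growth of $|\theta|^2$ stay bounded. In both cases we obtain a lower bound on the loss in terms of networks that are narrow in \emph{every} layer (Theorem \ref{thm:lower}).

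\item[3.] \textbf{Rank collapse and pre-training}

Let $\alpha=\sqrt n$. On a fixed finite data set, gradient flow keeps every layer uniformly nondegenerate as long as the time integral of the residual is bounded, even up to $t=\infty$ (Theorem \ref{thm:collapse}). Under the pre-training of \cite{YZZ} with slope $\gamma$, the $k$-th Gram eigenvalue of every layer on a cube stays of order $k^{-1-1/d}$ on bounded time intervals, for $k\le c\min(n,\gamma^d)$ (Theorem \ref{thm:udi}).
\end{itemize}

The proof does not describe the trajectory. It shows that the ordering fails for a random network with probability at most $e^{-An}$, where $A$ is as large as we wish, and that training multiplies probabilities by at most $e^{O(n)}$. This way of transferring rare events is the entropy method of Guo, Papanicolaou and Varadhan \cite{GPV}. The density of a transported Gaussian measure is classical \cite{Ramer}, and it has been tracked along training for model selection and for generalization bounds \cite{DMA,Clerico}. The qualitative fact that gradient steps preserve null sets is used in \cite{Nik} to prove injectivity of trained models. The new ingredients here are the data-independent estimate for one layer and its combination with an $O(n)$ entropy bound during feature learning.

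The paper is organized as follows. Section \ref{sec:mono} gives the definitions and the main theorem. Section \ref{sec:theory} proves the entropy law, the main theorem and the lower bound on the loss. Section \ref{sec:pre} treats rank collapse and pre-training. The last section contains concluding remarks.

\section{Layerwise Monotonicity}\label{sec:mono}

\subsection{Preliminary}

Throughout, $L\ge2$, $d\le n$, and $\Omega$ is the closed unit ball of $\R^d$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The function $\zeta:\Omega\to\R^n$ is continuous and satisfies $|\sigma(\zeta(x))|\le1$. This bound is automatic if $\zeta=0$ or $\alpha=\sqrt n$.

Let $\mu$ be any probability measure on $\Omega$. Norms and inner products of functions are those of $L^2(\mu)$, and $\|y\|^2=\int|y|^2\dd\mu$ for vector-valued $y$.

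\begin{definition}
The Gram matrix of $y:\Omega\to\R^n$ is $M=\int yy^T\dd\mu$, with eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. Its \textbf{$\epsilon$-rank} \cite{YZZ} and its spectral tails are
\[
r_\epsilon(M)=\#\{k:\lambda_k(M)>\epsilon\},\qquad \tau_p(y)=\sum_{k>p}\lambda_k(M).
\]
The Gram matrix of $y_l$ is denoted by $M_l$.
\end{definition}

Let $\phi_1,\dots,\phi_n$ be the components of $y$. The singular value decomposition gives
\begin{equation}\label{eq:svd}
\lambda_k(M)\ge\min_{g\in V,\ \|g\|=1}\sum_j\langle g,\phi_j\rangle^2\quad\text{if }\dim V=k,
\qquad
\tau_p(y)=\min_{\dim V\le p}\sum_j\dist(\phi_j,V)^2,
\end{equation}
where $V$ denotes a subspace of $L^2(\mu)$. In particular, $y\mapsto\sqrt{\tau_p(y)}$ is $1$-Lipschitz.

The loss and the residual norm are
\[
\cL(\theta)=\frac12\int(u-f)^2\dd\pi,\qquad \rho=\sqrt{2\cL},
\]
where $|f|\le1$ and $\pi$ is a probability measure on $\Omega$, possibly different from $\mu$. Gradient flow is $\dot\theta=-\nabla\cL(\theta)$. It exists for all $t\ge0$, because
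\begin{equation}\label{eq:energy}
|\theta(t)-\theta(0)|^2\le t\int_0^t|\dot\theta|^2\dd s\le t\,\cL(\theta(0)).
\end{equation}
SGD is the iteration $\theta(i+1)=\theta(i)-\eta_i\nabla\cL_i(\theta(i))$, where $\eta_i>0$ and $\cL_i$ is the same loss on a mini-batch. The data, the mini-batches, the step sizes, $\mu$ and $\zeta$ are independent of $\theta(0)$, and we condition on them.

\begin{definition}
Let $\cK_R$ be the convex set of parameters with $\|W_l\|,|b_l|,|\beta|\le R$ for all $l$. A trajectory is \textbf{$R$-bounded} up to a given time if, until that time, $\theta\in\cK_R$ and $|\theta|^2\le|\theta(0)|^2+R$.
\end{definition}

A standard Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+s$ with probability at most $e^{-s^2/2}$ \cite{DS}. Hence
\begin{equation}\label{eq:init}
\Prob\big(\theta(0)\notin\cK_4\big)\le(2L+1)e^{-2n}.
\end{equation}

\begin{definition}
A time $t$ of gradient flow is \textbf{$T$-admissible} if
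\[
t+\alpha^2\int_0^t\rho(s)\dd s\le Tn .
\]
A time $i$ of SGD is \textbf{$T$-admissible} if $i\le e^n$ and $\sum_{j<i}(\alpha^2\eta_j+n\eta_j^2)\le Tn$.
\end{definition}

The residual $\rho$ does not increase along gradient flow. Thus, if $\theta(0)\in\cK_4$, all times $t\le c_LTn/\alpha^2$ are $T$-admissible, where $c_L>0$ depends only on $L$. Since $T$ is arbitrary, this covers any bounded interval for $\alpha=\sqrt n$ and any interval of length $O(n)$ for $\alpha=1$.

\subsection{Monotonicity Along Training}

\begin{theorem}\label{thm:main}
Fix $L\ge2$, $R,T\ge1$ and $\delta\in(0,1)$. There are $c,\eta_*\in(0,1)$ and $n_0$, depending only on these numbers, with the following property. Let $n\ge n_0$, and train \eqref{eq:net} by gradient flow or by SGD with all $\eta_i\le\eta_*/\alpha$. With probability at least $1-e^{-n}$, at every $T$-admissible time up to which the trajectory is $R$-bounded,
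\begin{equation}\label{eq:main}
\lambda_k(M_{l'})\ge2c\,\lambda_k(M_l)-e^{-2n}\qquad\text{for all }1\le l<l'\le L,\quad k\le(1-\delta)n .
\end{equation}
Consequently,
\begin{equation}\label{eq:rank}
r_{c\epsilon}(M_{l'})\ge\min\big\{r_\epsilon(M_l),\lfloor(1-\delta)n\rfloor\big\}\qquad\text{for all }\epsilon\ge e^{-n}.
\end{equation}
The hypothesis of $R$-boundedness can be omitted if $\alpha=\sqrt n$. For every $\alpha$, it can also be omitted for gradient flow at times $t\le T$.
\end{theorem}

\begin{remark}
Apply \eqref{eq:rank} with $\epsilon/c$ in place of $\epsilon$. If $M_l$ has no eigenvalue in $(\epsilon,\epsilon/c]$ and $r_\epsilon(M_l)\le(1-\delta)n$, we get $r_\epsilon(M_{l'})\ge r_\epsilon(M_l)$ at the same tolerance. In this range of ranks, the exact ordering can therefore fail only while an eigenvalue is within a constant factor of the threshold.
\end{remark}

\begin{remark}
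A trajectory that starts in $\cK_4$ is $R$-bounded, for a suitable $R$, as long as each parameter block has moved a bounded distance in the nuclear norm. On the long interval $t=O(n)$ of the Xavier scaling this is an assumption, and we do not prove that it holds there.
\end{remark}

Two examples show that the constant and the randomness are both needed.

\begin{example}[The constant factor]
Let $\alpha=\sqrt n$ and $\zeta=0$, and let $\mu$ be a point mass at a unit vector. Let $Z$ be standard Gaussian. At initialization, as $n\to\infty$, the eigenvalue $\lambda_1(M_1)$ tends in probability to $q=\E\tanh^2(\sqrt2Z)$, and $\lambda_1(M_2)$ tends to $\E\tanh^2(\sqrt{1+q}\,Z)<q$. The ordering fails for $\epsilon$ between these limits.
\end{example}

\begin{example}[The random initialization]
Suppose that all terminal neurons start with the same incoming weights, bias and outgoing weight. They remain identical under training. Then $M_L$ has rank at most one at all times, whatever the ranks of the earlier layers.
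\end{example}

\section{Theoretical Explanation of Layerwise Monotonicity}\label{sec:theory}

\subsection{A Random Layer Rarely Erases a Feature}

We begin with a form of the small-ball method \cite{KM} whose failure probability can be made smaller than any given exponential. The counting argument is that of sample compression \cite{FW}.

\begin{lemma}\label{lem:vertex}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^k$, and let $a>0$. Suppose that $\Prob(|X_j\cdot g|\le a)\le q$ for all $j$ and all unit vectors $g$. If $m\ge1$ and $k+m\le n$, then
\[
\Prob\Big(\min_{|g|=1}\sum_j(X_j\cdot g)^2<ma^2\Big)\le32^n\,q^{\,n-k-m+1}.
\]
\end{lemma}

\begin{proof}
We may assume $q\le1$. If the event occurs, there are a unit vector $g$ and a set $J$ of $n-m+1$ indices such that $|X_j\cdot g|\le a$ for $j\in J$. The polytope
\[
\{v\in[-1,1]^k:\ |X_j\cdot v|\le a\text{ for all }j\in J\}
\]
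contains $g$, so it has a vertex $v$ with $|v|\ge1$. This vertex is the unique solution of $k$ equations taken from the $2n+2k$ equations $X_j\cdot v=\pm a$ and $v_i=\pm1$.

There are at most $2^n2^{4n}$ choices of $J$ and of the equations. Fix one choice, and condition on the at most $k$ vectors $X_j$ that occur in the chosen equations. They determine $v$ whenever the solution is unique. At least $n-m+1-k$ other vectors have their index in $J$. If $|v|\ge1$, each of them independently satisfies $|X_j\cdot v|\le a$ with probability at most $q$. A union bound completes the proof.
\end{proof}

We now test the neurons of layer $l+1$ against the leading features of layer $l$. Since $\sigma$ is increasing, each test is a monotone function of one Gaussian coordinate. This is why the data do not enter the estimate. Put
\[
Q_l^2=1+\sup_{x\in\Omega}|y_l(x)|^2 .
\]

\begin{lemma}\label{lem:layer}
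Let $\theta$ have the initial Gaussian law. Let $1\le l<L$, $k,m\ge1$, $k+m\le n$, $Q\ge1$ and $s>0$. Then
\[
\Prob\Big(Q_l\le Q,\ \ \lambda_k(M_{l+1})<\frac mn\,e^{-2s-8Q\sqrt s}\,\lambda_k(M_l)\Big)\le e^{5n-s(n-k-m+1)} .
\]
\end{lemma}

\begin{proof}
Condition on the parameters that determine $y=y_l$. We may assume that $Q_l\le Q$ and $\lambda=\lambda_k(M_l)>0$. Let $V$ be the $k$-dimensional space of functions $v\cdot y$, where $v$ lies in the span of the first $k$ eigenvectors of $M_l$. Fix $g=v\cdot y\in V$ with $\|g\|=1$. Then $|v|\le\lambda^{-1/2}$. For one row $(w,b)$ of $(W_l,b_l)$, define
\[
F(w,b)=\langle g,\sigma(w\cdot y+b)\rangle,\qquad G(w,b)=\alpha\int|w\cdot y+b|\,g^2\dd\mu .
\]
The measure $g^2\dd\mu$ has mass one, and $\sigma'(t)\ge e^{-2\alpha|t|}$. By Jensen's inequality, the derivative of $F$ in the direction $v/|v|$ satisfies
\begin{equation}\label{eq:mono}
\frac{v}{|v|}\cdot\nabla_wF=\frac1{|v|}\int\sigma'(w\cdot y+b)\,g^2\dd\mu\ge\sqrt\lambda\,e^{-2G}.
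\end{equation}

For each $x$, the variable $\alpha(w\cdot y(x)+b)$ is centered Gaussian with variance at most $Q^2$, because $\alpha^2\le n$. Jensen's inequality gives $\E\exp(G^2/(4Q^2))\le\sqrt2$. Therefore
\[
\Prob(G>2Q\sqrt s)\le\sqrt2\,e^{-s}.
\]

Put $a=\sqrt{\lambda/n}\,e^{-s-4Q\sqrt s}$. Since $G$ is convex, the set $\{G\le2Q\sqrt s\}$ meets each line in the direction $(v,0)$ in an interval. By \eqref{eq:mono}, the part of this interval on which $|F|\le a$ has length at most $2e^{-s}/\sqrt n$. The coordinate along the line is independent of the orthogonal coordinates, and its density is at most $\sqrt n/2$. Hence
\[
\Prob(|F|\le a)\le(1+\sqrt2)e^{-s}\le3e^{-s}.
\]

Apply Lemma \ref{lem:vertex} to the orthogonal projections onto $V$ of the $n$ neurons of layer $l+1$. The claim follows from \eqref{eq:svd} and $96\le e^5$.
\end{proof}

\subsection{The Entropy Law}

\begin{definition}
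A \textbf{training map} is an injective $C^1$ map $\Psi$ from an open subset $U$ of the parameter space into the parameter space, with $\det D\Psi\ne0$. Its \textbf{entropy production} at $\theta\in U$ is
\[
S(\theta)=-\log|\det D\Psi(\theta)|+\frac n2\big(|\Psi(\theta)|^2-|\theta|^2\big).
\]
\end{definition}

Let $\varphi(\theta)\propto e^{-n|\theta|^2/2}$ be the initial density. Then $\varphi(\theta)=e^{S(\theta)}\varphi(\Psi(\theta))|\det D\Psi(\theta)|$, so $S$ is the log-likelihood ratio between the trained law and the initial law, evaluated at $\Psi(\theta)$. For every Borel set $E$ and every number $S_0$, a change of variables gives
\begin{equation}\label{eq:transfer}
\Prob\big(\theta\in U,\ S(\theta)\le S_0,\ \Psi(\theta)\in E\big)\le e^{S_0}\,\Prob(\theta\in E).
\end{equation}

\begin{theorem}\label{thm:law}
Let $\delta\in(0,1)$ and $A\ge1$. There is $C=C(\delta,A,L)$ such that the following holds for every training map $\Psi$. Outside an event of probability at most $e^{-An}$, if $\theta\in U$, then the network with parameters $\Psi(\theta)$ satisfies
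\[
\lambda_k(M_{l+1})\ge\exp\Big(-\frac{(2+\delta)S_+}{n-k}-CQ_l^2\Big)\lambda_k(M_l)
\]
for all $1\le l<L$ and $k\le(1-\delta)n$. Here $S_+=\max(S(\theta),0)$.
\end{theorem}

\begin{proof}
Fix $l$ and $k$, and let $m=\lceil\delta(n-k)/8\rceil$. Then $k+m\le n$, $m/n\ge\delta^2/8$, and $n-k-m+1\ge(1-\delta/8)(n-k)$. For integers $i\ge0$ and $j\ge1$, and a constant $A'>0$, put
\[
s=\frac{\big((1+\delta/8)i+j+A'\big)n}{(1-\delta/8)(n-k)} .
\]
Let $E$ be the event in Lemma \ref{lem:layer} with these $m$ and $s$ and with $Q=\sqrt j$. By that lemma and \eqref{eq:transfer},
\[
\Prob\big(\theta\in U,\ S\le in,\ \Psi(\theta)\in E\big)\le e^{-(\delta i/8+j+A'-5)n}.
\]
For a sufficiently large $A'=A'(\delta,A,L)$, the sum of these bounds over $i,j,k,l$ is at most $e^{-An}$.

Outside the union of these events, take $i=\lceil S_+/n\rceil$ and $j=\lceil Q_l^2\rceil\le2Q_l^2$. We obtain
\[
\lambda_k(M_{l+1})\ge\frac{\delta^2}{8}\,e^{-2s-8\sqrt{js}}\,\lambda_k(M_l).
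\]
Now $8\sqrt{js}\le\delta s/8+128j/\delta$ and $(2+\delta/8)(1+\delta/8)\le(2+\delta)(1-\delta/8)$. Since $n-k\ge\delta n$, it follows that
\[
2s+8\sqrt{js}\le\frac{(2+\delta)S_+}{n-k}+\frac{3(1+j+A')+128j}{\delta},
\]
which proves the theorem.
\end{proof}

The theorem does not refer to a loss function. For instance, it applies to the gradient flow of any $C^2$ physics-informed loss.

\begin{example}[The exponent is sharp]\label{ex:sharp}
Let $\zeta=0$, and let $\mu$ be a point mass at $x_0$. Let $\Psi$ multiply by $e^{-s}$ the component of each row of $(W_1,b_1)$ along $(y_1(x_0),1)$. Up to a change of time, this is the gradient flow of $\frac12|z_2(x_0)|^2$ in $(W_1,b_1)$. Its Jacobian determinant is $e^{-ns}$ and it does not increase $|\theta|$, so $S\le ns$. With high probability, $\lambda_1(M_1)$ is of order one and $\lambda_1(M_2)\le Ce^{-2s}$. Taking $n$ and $s$ large shows that $2+\delta$ cannot be replaced by a number less than $2$.
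\end{example}

\subsection{Entropy Production of Gradient Methods}

Along gradient flow, Liouville's formula gives
\begin{equation}\label{eq:liouville}
S=\int_0^t\Delta\cL(\theta(s))\dd s+\frac n2\big(|\theta(t)|^2-|\theta(0)|^2\big).
\end{equation}
The Laplacian $\Delta\cL$ is a sum over order $n^2$ parameters. The next lemma shows that it is only $O(\alpha^2)$.

\begin{lemma}\label{lem:hess}
On $\cK_R$, with $C=C(L,R)$, we have $Q_l\le C$, the matrices $M_l$ are $C$-Lipschitz in $\theta$, and
\[
|\nabla\cL|+|\theta\cdot\nabla\cL|\le C\rho,\qquad
|\Delta\cL|\le C(1+\alpha^2\rho),\qquad
\|\nabla^2\cL\|\le C\alpha,\qquad
\|\nabla^2\cL\|_F^2\le Cn .
\]
Moreover $\rho\le C$. The same bounds hold for every mini-batch loss.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$. Since $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$ and $|\sigma(\zeta)|\le1$, induction gives $|y_l|\le C$. Thus $|u|\le C$ and $\rho\le C$. Let $D_l=\diag\sigma'(z_l)$. The vectors $h_l=\partial u/\partial y_l$ satisfy $h_L=\beta$ and $h_l=W_l^TD_{l+1}h_{l+1}$, so $|h_l|\le C$.

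Let $J_l$ be the Jacobian of $z_l$ with respect to $\theta$. For a direction $\tilde\theta$ with blocks $\tilde W_l,\tilde b_l,\tilde\beta$,
\[
J_1\tilde\theta=\tilde W_0x+\tilde b_0,\qquad
J_{l+1}\tilde\theta=\tilde W_ly_l+\tilde b_l+W_lD_lJ_l\tilde\theta,\qquad
\nabla u\cdot\tilde\theta=\tilde\beta\cdot y_L+\beta\cdot D_LJ_L\tilde\theta .
\]
These quantities are bounded by $C$ times the largest operator norm of a block of $\tilde\theta$. Hence $\|J_l\|\le C$ and $|\nabla u|\le C$, and the choice $\tilde\theta=\theta$ gives $|\theta\cdot\nabla u|\le C$. This proves the assertions that involve only first derivatives.

A second differentiation gives
\begin{align*}
\nabla^2u[\tilde\theta,\tilde\theta]={}&\sum_{l=1}^L\sum_{j=1}^nh_{l,j}\,\sigma''(z_{l,j})\,(J_l\tilde\theta)_j^2\\
&+2\sum_{l=1}^{L-1}\big(\tilde W_l^TD_{l+1}h_{l+1}\big)\cdot\big(D_lJ_l\tilde\theta\big)+2\tilde\beta\cdot D_LJ_L\tilde\theta .
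\end{align*}
Each term in the second line pairs one parameter block with strictly earlier blocks, so its trace is zero. Its symmetric matrix has norm at most $C$ and rank at most $2n$, hence Frobenius norm at most $C\sqrt n$.

The $l$-th term in the first line has matrix $J_l^T\diag(h_{l,j}\sigma''(z_{l,j}))J_l$. Since $|\sigma''|\le\alpha$, its Frobenius norm is at most $C\alpha|h_l|\le C\alpha$. Since also $|\sigma''|\le2\alpha^2|\sigma|$, the absolute value of its trace is at most
\[
2\alpha^2\|J_l\|^2\sum_j|h_{l,j}||y_{l,j}|\le C\alpha^2 .
\]
The remaining bounds follow from $\nabla^2\cL=\int\big(\nabla u\nabla u^T+(u-f)\nabla^2u\big)\dd\pi$ and $1\le\alpha\le\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:bounded}
There is $R=R(L,T)$ such that every trajectory starting in $\cK_4$ is $R$-bounded
\begin{itemize}
\item[(i)] up to every $T$-admissible time, if $\alpha=\sqrt n$;
\item[(ii)] up to time $T$, for gradient flow and every $\alpha$.
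\end{itemize}
\end{lemma}

\begin{proof}
(i) Here $|y_l|\le1$ for all parameters. Along gradient flow, $\int_0^t\rho\dd s\le T$ at admissible times, and
\[
|\dot\beta|\le\rho,\qquad \|\dot W_{l-1}\|,\ |\dot b_{l-1}|\le\rho\,|\beta|\prod_{j=l}^{L-1}\|W_j\| .
\]
These inequalities bound $\beta$, then $(W_{L-1},b_{L-1})$, and so on down to the first layer. Lemma \ref{lem:hess} then gives $\frac{\mathrm d}{\mathrm dt}|\theta|^2\le C\rho$, which bounds the growth of $|\theta|^2$.

For SGD, admissibility gives $\sum(\eta_i+\eta_i^2)\le T$. The mini-batch residuals satisfy $\rho_i\le1+|\beta(i)|$, and $|\beta(i+1)|\le|\beta(i)|+\eta_i\rho_i$. Hence $\rho_i\le5e^T$. The same downward induction bounds all blocks, and step $i$ increases $|\theta|^2$ by at most $C(\eta_i+\eta_i^2)$.

(ii) The blocks are bounded by \eqref{eq:energy}. Lemma \ref{lem:hess} then gives $\frac{\mathrm d}{\mathrm dt}|\theta|^2\le C$.
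\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Gradient flow.} For each fixed $t$, the flow map is a training map. If $t$ is $T$-admissible and the trajectory is $R$-bounded up to $t$, then \eqref{eq:liouville} and Lemma \ref{lem:hess} give
\begin{equation}\label{eq:Sn}
S\le C\Big(t+\alpha^2\int_0^t\rho\dd s\Big)+\frac{Rn}2\le C_1n .
\end{equation}
Apply Theorem \ref{thm:law} with $A=6$ at each time of the grid $e^{-3n}\mathbb Z\cap[0,Tn]$. For large $n$ the grid has at most $e^{4n}$ points, so the total exceptional probability is at most $e^{-2n}$. Multiplying the inequalities over consecutive layers gives $\lambda_k(M_{l'})\ge2c\lambda_k(M_l)$ at all grid times that satisfy the two hypotheses.

If an arbitrary time satisfies the hypotheses, so does the preceding grid time. Between the two, each eigenvalue changes by at most $Ce^{-3n}$, by Lemma \ref{lem:hess}. This proves \eqref{eq:main} for large $n$.

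\emph{SGD.} By Lemma \ref{lem:hess}, we can choose $\eta_*$ so that $\eta_j\|\nabla^2\cL_j\|\le\frac12$ on $\cK_{R+1}$. As this set is convex, each update is injective on it and has nonvanishing Jacobian. The composition of the first $i$ updates is therefore a training map on the open set where $\theta(0),\dots,\theta(i-1)$ lie in the interior of $\cK_{R+1}$.

Since $-\log(1-s)\le s+s^2$ for $|s|\le\frac12$,
\[
-\log\det\big(I-\eta_j\nabla^2\cL_j\big)\le\eta_j\Delta\cL_j+\eta_j^2\|\nabla^2\cL_j\|_F^2\le C(\alpha^2\eta_j+n\eta_j^2).
\]
Thus $S\le C_1n$ under the two hypotheses. Theorem \ref{thm:law} with $A=6$ and a union bound over $i\le e^n$ prove \eqref{eq:main}, again with exceptional probability at most $e^{-2n}$.

If $\lambda_k(M_l)>\epsilon\ge e^{-n}$, then \eqref{eq:main} gives $\lambda_k(M_{l'})>c\epsilon$ for large $n$. This is \eqref{eq:rank}. The last two assertions follow from Lemma \ref{lem:bounded} and \eqref{eq:init}.
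\end{proof}

\subsection{Necessary Condition for Deep Networks}

Let $\mathcal N_p$ be the class of tanh networks with $L$ hidden layers, \emph{each} of width at most $p$. We show that a trained network whose terminal layer has a small spectral tail is close to $\mathcal N_p$. We use the following selection lemma.

\begin{lemma}[\cite{DRVW}]\label{lem:select}
For every $y=(\phi_1,\dots,\phi_n)\in L^2(\mu)^n$ and $p\le n$, there is a space $V$ spanned by $p$ of the $\phi_j$ such that $\sum_j\dist(\phi_j,V)^2\le(p+1)\tau_p(y)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\zeta=0$ and $\mu=\pi$. On the event of Theorem \ref{thm:main} with $\delta=\frac12$, at every time covered by that theorem and for all $1\le p\le n/4$,
\[
\sqrt{2\cL}\ \ge\ \dist(f,\mathcal N_p)-C(p+1)^{L/2}\sqrt{\tau_p(y_L)+e^{-n}},
\]
where $C=C(L,R,T)$. In particular, if $\epsilon\ge e^{-n}$ and $p=r_\epsilon(M_L)$ lies in this range, then
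\[
\sqrt{2\cL}\ \ge\ \dist(f,\mathcal N_p)-C(p+1)^{L/2}\sqrt{n\epsilon}.
\]
\end{theorem}

\begin{proof}
The eigenvalues are decreasing, and $n-p\le4(\lfloor n/2\rfloor-p)$ for $n\ge8$. By \eqref{eq:main}, for every $l$,
\[
\tau_p(y_l)\le4\sum_{p<k\le n/2}\lambda_k(M_l)\le\tau:=C\big(\tau_p(y_L)+e^{-n}\big).
\]
We prune the layers in order, starting from $\tilde y_1=y_1$. Given $\tilde y_l$, select $p$ of its components by Lemma \ref{lem:select}, and let $\hat y_l$ be the componentwise projection of $\tilde y_l$ onto their span. Then put $\tilde y_{l+1}=\sigma(W_l\hat y_l+b_l)$. Each $\hat y_l$ is a linear function of the $p$ selected neurons, so $\beta\cdot\hat y_L\in\mathcal N_p$.

Let $e_l=\|\hat y_l-y_l\|$ and $e_0=0$. We have $\|\tilde y_l-y_l\|\le Re_{l-1}$, and $\sqrt{\tau_p}$ is $1$-Lipschitz. Therefore
\[
e_l\le Re_{l-1}+\sqrt{p+1}\,\big(\sqrt\tau+Re_{l-1}\big).
\]
It follows that $\|u-\beta\cdot\hat y_L\|\le Re_L\le C(p+1)^{L/2}\sqrt\tau$, and the triangle inequality gives the first claim. The second follows from $\tau_p(y_L)\le(n-1)\epsilon$.
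\end{proof}

\begin{remark}
Theorem 3.2 of \cite{YZZ} holds for arbitrary parameters, and it narrows only the terminal layer. Theorem \ref{thm:lower} holds along training, and it narrows all layers. Its leading term depends only on $f$, $\mu$, $L$ and $p$, so widening the earlier layers does not reduce it.
\end{remark}

\section{Rank Collapse and the Pre-training Strategy}\label{sec:pre}

In this section $\alpha=\sqrt n$ and $d$ is fixed. By Theorem \ref{thm:main}, a lower bound on the spectrum of the first layer passes to every layer. We prove such bounds for two initializations.

\subsection{Absence of Rank Collapse under Standard Initialization}

\begin{theorem}\label{thm:collapse}
Let $\zeta=0$, and let $\mu=\pi$ be uniform on $N$ distinct points $x_1,\dots,x_N$ of $\Omega$. For every $T\ge1$ there is $c>0$, depending only on $T$, $L$ and the points, such that the following holds for large $n$ with probability at least $1-2e^{-n}$. At every time $t\ge0$ of gradient flow with $\int_0^t\rho\dd s\le T$,
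\[
\min_{1\le l\le L}\lambda_N(M_l)\ge c,\qquad \cL(\theta(t))\le e^{-2ct}\cL(\theta(0)).
\]
If $\int_0^\infty\rho\dd s\le T$, the flow converges to a point of zero loss at which $\min_l\lambda_N(M_l)\ge c$.
\end{theorem}

\begin{proof}
Under the initial law, the functions $X_j=\sqrt n\,y_{1,j}$ are independent copies of $x\mapsto\tanh(\xi\cdot(x,1))$, where $\xi$ is standard Gaussian in $\R^{d+1}$. We regard them as vectors in the $N$-dimensional space $L^2(\mu)$.

For generic $\xi$, the numbers $|\xi\cdot(x_i,1)|$ are distinct and nonzero. The functions $s\mapsto\tanh(s\,\xi\cdot(x_i,1))$ then have their nearest complex poles at distinct distances from the origin, so they are linearly independent. Hence, for $g\ne0$, the pairing $\langle X_1,g\rangle$ is a nonzero analytic function of $\xi$, and it vanishes with probability zero. By compactness of the unit sphere and Fatou's lemma,
\[
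q(a):=\sup_{\|g\|=1}\Prob\big(|\langle X_1,g\rangle|\le a\big)\to0\qquad\text{as }a\to0 .
\]
Lemma \ref{lem:vertex} with $m=\lceil n/2\rceil$ gives $\Prob(\lambda_N(M_1)<a^2/2)\le32^nq(a)^{n/4}$ for $n\ge4N$.

Times $t\le n$ with $\int_0^t\rho\dd s\le T$ are $(T+1)$-admissible. If $\theta(0)\in\cK_4$, Lemma \ref{lem:bounded} and \eqref{eq:Sn} give $S\le C_1n$ at these times. Choose $a$ with $32q(a)^{1/4}\le e^{-C_1-6}$, and apply \eqref{eq:transfer} on the time grid used in the proof of Theorem \ref{thm:main}. With probability at least $1-e^{-n}$, we get $\lambda_N(M_1)\ge a^2/4$ at all these times. Theorem \ref{thm:main} then gives $\lambda_N(M_l)\ge2c$ for all $l$, with a new constant $c$.

Since $\dim L^2(\mu)=N$,
\begin{equation}\label{eq:PL}
\frac{\mathrm d\cL}{\mathrm dt}\le-|\nabla_\beta\cL|^2\le-2\lambda_N(M_L)\,\cL .
\end{equation}
This proves the claims for $t\le n$.

Finally, suppose that $\int_0^n\rho\dd s\le T$. Then $\rho(n)\le Ce^{-cn}$. After time $n$, as long as $\theta\in\cK_{R+1}$ and $\min_l\lambda_N(M_l)\ge c$, inequality \eqref{eq:PL} and Lemma \ref{lem:hess} bound the length of the trajectory by $Ce^{-cn}$. For large $n$ this is too short to reach the boundary of either condition. Both conditions therefore hold for all $t\ge n$, and the trajectory has finite length.
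\end{proof}

\begin{remark}
Since $\rho\le C$, the theorem covers every bounded time interval. It is thus a finite-width, quantitative counterpart for gradient flow of the linear independence proved in \cite{CYZG}. With two labels, neural collapse \cite{PHD} would force $\lambda_3(M_L)=0$. For $N\ge3$, the theorem excludes this in every run on its event whose integrated residual is at most $T$. We do not claim that this integral is always finite.
\end{remark}

\subsection{Persistence of the Pre-trained $\epsilon$-rank}

The strategy of \cite{YZZ}, which builds on \cite{ZBJZ}, uses first-layer neurons $\tanh(\gamma(a_j\cdot x+c_j))$. The directions $a_j$ are uniform on the unit sphere and the offsets $c_j$ are uniform on $[0,1]$, all independent. In \eqref{eq:net} we accordingly take
\begin{equation}\label{eq:udi}
\zeta_j(x)=\frac{\gamma}{\sqrt n}(a_j\cdot x+c_j),
\end{equation}
so that the Gaussian initialization is added to the pre-trained weights.

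\begin{theorem}\label{thm:udi}
Let $\mu$ be uniform on a fixed cube in $\Omega$, and let $\zeta$ be given by \eqref{eq:udi} with $\gamma\ge1$. Train as in Theorem \ref{thm:main}. For every $T\ge1$ and $\nu\in(0,1)$ there are $c,C>0$, independent of $n$ and $\gamma$, such that the following holds for large $n$ with probability at least $1-\nu$. At every $T$-admissible time and in every layer,
\[
c\,k^{-1-1/d}\le\lambda_k(M_l)\le C\,k^{-1-1/d}\qquad\text{for }1\le k\le c\min(n,\gamma^d).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:init} and Lemma \ref{lem:bounded}, we may assume that $\theta\in\cK_R$. Put $s_j(x)=\sign(a_j\cdot x+c_j)$ and $\bar y=(s_1,\dots,s_n)/\sqrt n$.

\emph{Step 1: the first layer stays close to $\bar y$.} Let $(w_j,b_{0,j})$ be the rows of $(W_0,b_0)$, and let $E_j=\sqrt n(|w_j|+|b_{0,j}|)$. Then $\frac1n\sum_jE_j\le R(\sqrt d+1)$. With $v=\gamma(a_j\cdot x+c_j)$, we have
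\[
|\sqrt n\,y_{1,j}(x)-s_j(x)|\le2\exp\big(-2\max(|v|-E_j,0)\big).
\]
Under $\mu$, the density of $v$ is at most $C/\gamma$. Squaring, integrating and averaging over $j$ gives
\begin{equation}\label{eq:close}
\|y_1-\bar y\|^2\le C/\gamma .
\end{equation}

\emph{Step 2: the upper bound.} Divide the cube into $q^d$ equal subcubes, and let $\Pi$ denote averaging on each of them. The subcubes that meet a given hyperplane have total measure at most $C/q$. Hence $\|s_j-\Pi s_j\|^2\le C/q$.

We can write $y_l=H(y_1)$ with a $C$-Lipschitz map $H:\R^n\to\R^n$. The components of $H(\Pi\bar y)$ lie in the $q^d$-dimensional space of piecewise constant functions. Taking $q=\lfloor k^{1/d}\rfloor$ and using \eqref{eq:svd} and \eqref{eq:close}, we get
\begin{equation}\label{eq:tailup}
\tau_k(y_l)\le C\big(k^{-1/d}+\gamma^{-1}\big)\qquad(k\ge1).
\end{equation}
The upper bound follows from $\lambda_1(M_l)\le1$ and from $\lambda_k(M_l)\le2\tau_{\lfloor k/2\rfloor}(y_l)/k$ for $k\ge2$.

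\emph{Step 3: the spectral tails of $\bar y$.} Replacing $(a_j,c_j)$ by its negative does not change $s_j(x)s_j(x')$. To compute the mean of this product, we may therefore take $c_j$ uniform on $[-1,1]$, which gives
\[
\E\,s_j(x)s_j(x')=1-\kappa|x-x'|,\qquad \kappa=\E|a_{1,1}|>0 .
\]
Choose $\psi=\Delta^d\chi\ne0$ with $\chi\in C_c^\infty((0,1)^d)$. Let $\psi_m$, for $m\in\{1,\dots,q\}^d$, be its rescaled copies on the subcubes, normalized in $L^2(\mu)$. They are orthonormal and have mean zero. Thus the vectors $X_j=(\langle s_j,\psi_m\rangle)_m$ satisfy $|X_j|^2\le\|s_j-\Pi s_j\|^2\le C/q$.

By scaling, the matrix $\Sigma=\E X_jX_j^T$ has entries $q^{-d-1}\omega(m-m')$, where
\[
\omega(m)=-\kappa'\iint|x-x'+m|\,\psi(x)\psi(x')\dd x\dd x'
\]
and $\kappa'>0$ does not depend on $q$. We have $\omega(0)>0$, since it is a positive multiple of $\int|\hat\psi(\xi)|^2|\xi|^{-d-1}\dd\xi$. Integration by parts gives $|\omega(m)|\le C(1+|m|)^{1-4d}$, which is square summable. Hence
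\[
\tr\Sigma=\omega(0)/q,\qquad\|\Sigma\|_F\le Cq^{-1-d/2}.
\]

Let $G=\frac1n\sum_jX_jX_j^T$. Both the variance of $\tr G$ and $\E\|G-\Sigma\|_F^2$ are at most $C/(nq^2)$. By Chebyshev's inequality, with probability at least $1-Cq^d/n$,
\[
\tr G\ge\frac{\omega(0)}{2q},\qquad\|G\|_F\le Cq^{-1-d/2}.
\]
Projecting the components of $\bar y$ onto the span of the $\psi_m$ cannot increase $\tau_k$. Therefore, for a small constant $c_1\in(0,1)$,
\[
\tau_k(\bar y)\ge\tr G-\sqrt k\,\|G\|_F\ge\frac{\omega(0)}{4q}\qquad\text{whenever }k\le c_1q^d .
\]
Take a union bound over the powers of two $q$ with $q^d\le c_2n$, where $c_2$ is a small multiple of $\nu$. For each $k$, use the least such $q$ with $c_1q^d\ge k$. With probability at least $1-\nu/2$, this gives $\tau_k(\bar y)\ge c_3k^{-1/d}$ for all $1\le k\le2^{-d}c_1c_2n$.

\emph{Step 4: the lower bound.} Let $k\le c\min(n,\gamma^d)$ with $c$ small. By Step 3 and \eqref{eq:close}, $\tau_k(y_1)\ge\frac{c_3}2k^{-1/d}$. By \eqref{eq:tailup}, after decreasing $c$, a large fixed integer $B$ gives $\tau_{Bk}(y_1)\le\frac{c_3}4k^{-1/d}$. Hence
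\[
Bk\,\lambda_k(M_1)\ge\tau_k(y_1)-\tau_{Bk}(y_1)\ge\frac{c_3}4k^{-1/d}.
\]
Theorem \ref{thm:main}, applied conditionally on $\zeta$, passes this bound to every layer. The term $e^{-2n}$ is negligible because $k\le n$.
\end{proof}

\begin{remark}
The Gram matrix of the tanh neurons themselves is $nM_l$. Take $\gamma$ of order $n^{1/d}$, as recommended in \cite{TYZZ}. At admissible times, every layer then has $\epsilon$-rank of order $n$ when $\epsilon$ is a small multiple of $n^{-1/d}$. For fixed $\epsilon$ and large $n$, its $\epsilon$-rank has order $(n/\epsilon)^{d/(d+1)}$. In this example the leading eigenvalues of all layers are comparable, so \eqref{eq:main} is optimal up to its constant.
\end{remark}

\section{Concluding Remarks}

We have traced the layerwise ordering of the $\epsilon$-rank to a comparison of two exponents. To erase a feature, a fixed proportion of the neurons in the next layer must all become nearly orthogonal to it. Under the initial law this has probability $e^{-An}$, where $A$ grows as the erasure becomes more complete. Over the horizons considered here, gradient methods increase probabilities by at most $e^{O(n)}$. As a result, the terminal layer reflects the complexity of the whole network, and rank placed in the first layer reaches the last.

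The results have several limitations. The constants deteriorate with the depth and the training horizon, and they are not meant as numerical predictions. We prove neither strict growth of the rank nor the staircase pattern itself. The $O(n)$ entropy bound does not cover uniform initialization, weight decay, adaptive optimizers, or width-independent step sizes in the maximal update scaling. Estimating the entropy produced by other training rules would, through Theorem \ref{thm:law}, show how much freedom they have to discard features.

\end{document}
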